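# The Multi-Terminal Flow Problem with One-Way and Asymmetric Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a network on $n$ vertices that is undirected except for $k$ links. Each link has its own capacity in each direction, and one of the two may be zero. Let $\kappa\le 2k$ be the number of vertices incident to links, and $m$ the total number of edges and links.

Berthomé, Diallo and Ferreira showed that $2^k$ Gomory–Hu cut trees give all maximum flows when $k$ undirected capacities vary. We show that the same trees contain a minimum cut for every ordered pair and every value of the $2k$ directional capacities.

Our main result is that the exponential disappears once the capacities are fixed. Fewer than $28\kappa n$ cuts serve all ordered pairs. Two cut trees and $O(\kappa^2\log^2 n)$ maximum flow computations yield a table of $O(\kappa n)$ words that returns any flow value in constant time. For polynomially bounded integer capacities, the construction takes deterministic time $\kappa^2m^{1+o(1)}$. The order $\kappa n$ is optimal for $\kappa\le n/2$. On sparse networks, the running time admits no polynomial improvement unless the Strong Exponential Time Hypothesis fails.

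**Keywords:** Multi-Terminal Flows, Cut Tree, Mixed Networks, Parametric Flows, Max-Flow, Min-Cut

## 1 Introduction

In 1961, Gomory and Hu [14] proved that the maximum flows of an undirected network take at most $n-1$ values, and that one tree, the GH cut tree, holds a minimum cut for every pair. For polynomially bounded capacities, this tree can now be computed in deterministic almost-linear time [2].

Directed networks behave differently. The theory extends to Eulerian networks, as Gupta observed [15], and Schnorr [20] treated the smaller of the two flows between each pair. In general, however, there are no cut trees [5], and there may be quadratically many flow values [17, 11]. Krauthgamer and Trabelsi [18] showed that all pairs in a sparse directed network require time $n^{3-o(1)}$ under the Strong Exponential Time Hypothesis (SETH).

In 1964, Elmaghraby [12] began the study of undirected networks with one varying capacity. Berthomé, Diallo and Ferreira [7] allowed $k$ capacities to vary, and showed that $2^k$ cut trees suffice, each parametric edge being either removed or made infinite. Later work concerns the relations between such trees [3], their maintenance [16], and compact structures for an edge update chosen at query time [4, 8, 9]. In all of these the modified network remains undirected.

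One of the applications named in [7] is bandwidth reservation, and a reservation often concerns only one direction of a link. We therefore ask what becomes of the multi-terminal flow problem when the $k$ distinguished edges have different capacities in their two directions. Does one such link already bring the difficulty of directed networks? If not, does the cost grow exponentially with $k$, as the formulas of [7] suggest? To our knowledge, no bound in terms of the number of asymmetric links was known.

We show that the cost is linear for the number of cuts and quadratic for the running time. For fixed capacities, there are $O(\kappa n)$ flow values, and they can be found with $O(\kappa^2\log^2 n)$ maximum flows and two cut trees, instead of $n(n-1)$ maximum flows. Together with matching lower bounds, this describes the passage from the undirected case to the directed one. For varying capacities, the trees of [7] turn out to solve the asymmetric problem already.

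Sec. 2 gives the definitions. Sec. 3 treats varying capacities, first for one link and then for several. Sec. 4 bounds the number of cuts for fixed capacities, and Sec. 5 gives the algorithm. Sec. 6 proves the lower bounds, and Sec. 7 concludes.

## 2 Definitions and Preliminaries

### 2.1 Definitions

Let $G=(V,E)$ be an undirected graph with nonnegative capacities, not necessarily connected. For $X\subseteq V$, let $d(X)$ be the total capacity of the edges with exactly one end in $X$.

We add $k\ge1$ *links* $e_l=(i_l,j_l)$, which are not counted in $E$. An *assignment* gives $e_l$ a capacity $\lambda_l\ge0$ from $i_l$ to $j_l$ and a capacity $\mu_l\ge 0$ from $j_l$ to $i_l$. The link is *one-way* if one of them is zero. Let $K$ be the set of ends of the links, $\kappa=|K|$, $n=|V|$ and $m=|E|+k$. We assume $m\ge n-1$, as is the case when the whole network is connected.

A set *separates* two vertices if it contains exactly one of them. It *splits* a link if it separates its ends. An *$(s,t)$-cut* is a set that contains $s$ and not $t$. The capacity of a set $X$ is

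$$\varphi(X)=d(X)+\sum_{i_l\in X,\ j_l\notin X}\lambda_l+\sum_{j_l\in X,\ i_l\notin X}\mu_l .$$

The maximum flow $f_{s,t}$ from $s$ to $t$ is the least capacity of an $(s,t)$-cut.

We have $\varphi\ge d$, with equality on the sets that split no link. Both functions are submodular:

$$\varphi(X\cap Y)+\varphi(X\cup Y)\le\varphi(X)+\varphi(Y),\tag{1}$$

and likewise for $d$. Since $d$ is symmetric, it also satisfies

$$d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y).\tag{2}$$

By (1), the minimizers of $\varphi$ on an interval $[I,J]=\{X: I\subseteq X\subseteq J\}$ are closed under intersection. We call the inclusion-wise least one the *smallest minimizer*.

In an Eulerian directed network, the capacity leaving a set is half the capacity crossing it in either direction. Its cut function is therefore that of an undirected graph, and all our results also apply when $G$ is an Eulerian directed network.

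### 2.2 Cut trees and extreme networks

A *GH cut tree* of an undirected network is a weighted tree on its vertices with the following property. For any $s\ne t$, deleting a lightest edge of the path from $s$ to $t$ leaves two sides that form a minimum cut between $s$ and $t$, and the weight of that edge is the capacity of the cut. We use the uncrossing argument of [14] in this form.

**Lemma 1** *Let $xy$ be an edge of a GH cut tree of $G$, and $Y$ its side containing $y$. If $y\notin Z$, then $d(Z\setminus Y)\le d(Z)$.*

**Proof:** The set $Y\setminus Z$ separates $y$ from $x$, so $d(Y\setminus Z)\ge d(Y)$. Apply (2). □

For $a\in\{0,\infty\}^k$, the *extreme network* $G^a$ is obtained from $G$ by adding $e_l$ as an undirected edge of capacity $a_l$. Here $\infty$ stands for a number larger than the total capacity of $G$. Fix any GH cut tree $T^a$ of each $G^a$. Let $Y^a_{s,t}$ be the side containing $s$ of any lightest edge of the path from $s$ to $t$ in $T^a$.

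**Theorem 1 ([7])** *The $2^k$ trees $T^a$ determine all the flows $f_{s,t}$ for every assignment with $\lambda_l=\mu_l$ for all $l$.*

For $k=1$, let $f^0_{s,t}$ be the least value of $d$ on the $(s,t)$-cuts. Let $f^\infty_{s,t}$ be its least value on those that do not split the link, with $f^\infty_{s,t}=\infty$ if there are none. When $\lambda=\mu$, the formula of [7] is $f_{s,t}=\min(f^0_{s,t}+\lambda,f^\infty_{s,t})$, and the *critical capacity* is $f^\infty_{s,t}-f^0_{s,t}$.

## 3 Computing asymmetric flows with the same GH cut trees

In this section the assignment varies and the trees are fixed.

### 3.1 A single asymmetric link

**Lemma 2** *Let $k=1$, $e=(i,j)$ and $Y=Y^0_{s,t}$. Then*

$$f_{s,t}=\begin{cases}\min(f^0_{s,t}+\lambda,\ f^\infty_{s,t})&\text{if } i\in Y,\ j\notin Y,\\ \min(f^0_{s,t}+\mu,\ f^\infty_{s,t})&\text{if } j\in Y,\ i\notin Y,\\ f^0_{s,t}&\text{otherwise.}\end{cases}$$

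**Proof:** The right-hand side equals $\min(\varphi(Y),f^\infty_{s,t})$, which is at least $f_{s,t}$.

Conversely, let $X$ be an $(s,t)$-cut. If $X$ does not split $e$, then $\varphi(X)\ge f^\infty_{s,t}$. If $Y$ does not split $e$, or both split it in the same direction, then $\varphi(X)\ge\varphi(Y)$. If they split it in opposite directions, then $X\cap Y$ and $X\cup Y$ are $(s,t)$-cuts that do not split it. In that case $2f^\infty_{s,t}\le d(X)+d(Y)\le 2\varphi(X)$. □

Thus each flow depends on at most one direction of the link, and its critical capacity is the undirected one.

### 3.2 Numerical example: a single one-way link

Let $G$ be the path $1,2,3,4$ with capacities $6,3,5$, and let $e=(1,4)$ with $\lambda=4$ and $\mu=0$. The tree $T^0$ is the path itself. For $s<t$, the cut $Y^0_{s,t}$ contains $1$ and not $4$, and Lemma 2 gives the following values.

| $s,t$ | 1,2 | 1,3 | 1,4 | 2,3 | 2,4 | 3,4 |
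|---|---|---|---|---|---|---|
| $f^0_{s,t}$ | 6 | 3 | 3 | 3 | 3 | 5 |
| $f^\infty_{s,t}$ | 9 | 8 | $\infty$ | 8 | 9 | 8 |
| $f_{s,t}$ | 9 | 7 | 7 | 7 | 7 | 8 |
| $f_{t,s}$ | 6 | 3 | 3 | 3 | 3 | 5 |

There are six distinct flow values, twice as many as an undirected network on four vertices can have.

### 3.3 On the generalization to several links

**Theorem 2** *For every assignment and all $s\neq t$,*

$$f_{s,t}=\min_{a\in\{0,\infty\}^k}\varphi(Y^a_{s,t}).$$

**Proof:** Every $Y^a_{s,t}$ is an $(s,t)$-cut, so it suffices to find one that is minimum. Among the minimum $(s,t)$-cuts, choose $X$ splitting the fewest links. Put $a_l=0$ if $X$ splits $e_l$, and $a_l=\infty$ otherwise, and let $Y=Y^a_{s,t}$.

The capacity of $X$ in $G^a$ is $d(X)$. Hence $Y$ splits only links split by $X$, and $d(Y)\le d(X)$. By submodularity of $d$, one of the $(s,t)$-cuts $X\cap Y$ and $X\cup Y$, say $Z$, satisfies $d(Z)\le d(X)$.

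A link not split by $X$ is not split by $Y$, and hence not by $Z$. Now take a link with ends $u\in X$ and $v\notin X$. We have $v\notin X\cap Y$ and $u\in X\cup Y$, so $Z$ cannot split it in the direction opposite to $X$. Therefore $\varphi(Z)\le\varphi(X)$, and by the choice of $X$, the set $Z$ splits every link that $X$ splits.

For such a link, $Z=X\cap Y$ gives $u\in Y$, and $Z=X\cup Y$ gives $v\notin Y$. In both cases $Y$ does not split it in the direction opposite to $X$. Together with $d(Y)\le d(X)$, this gives $\varphi(Y)\le\varphi(X)$. □

Doubling the number of parameters therefore requires no new tree.

## 4 On the number of cuts for a fixed assignment

From now on the assignment is fixed. Theorem 2 bounds the number of flow values by $2^k\cdot 2(n-1)$. We replace this by a bound linear in $\kappa$.

**Theorem 3** *There is a family of fewer than $28\kappa n$ sets that contains a minimum $(s,t)$-cut for every ordered pair $(s,t)$. In particular, the flows take fewer than $28\kappa n$ distinct values.*

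We divide a cut tree of $G$ into $O(\kappa)$ paths, and show that the cuts needed between two paths form a bounded number of chains.

### 4.1 Segments of the cut tree

Let $T$ be a GH cut tree of $G$, and $T_K$ its smallest subtree containing $K$. Let $B$ consist of $K$ and the vertices of degree at least 3 in $T_K$. All leaves of $T_K$ are in $K$, so $|B|\le2\kappa-2$.

The edges of $T_K$ are partitioned into $q=|B|-1\le 2\kappa-3$ paths, called *segments*, with both ends in $B$ and no inner vertex in $B$. Let $\ell_\sigma$ be the number of edges of the segment $\sigma$. Let $\pi(v)$ be the vertex of $T_K$ nearest to $v$ in $T$, and put $W_\sigma=\{v:\pi(v)\in\sigma\}$.

A set $R$ is *free* if $R\cap B=\emptyset$. A free set satisfies $\varphi(R)=\varphi(V\setminus R)=d(R)$. Define

$$g_{s,t}=\min\{d(R): R\text{ is free and separates } s \text{ and } t\},$$

with $g_{s,t}=\infty$ if $s,t\in B$. Then $f_{s,t}\le g_{s,t}=g_{t,s}$, and $g_{u,z}\ge\min(g_{u,v},g_{v,z})$ for distinct $u,v,z$. The values of $g$ are the maximum flows of $G$ with $B$ contracted to one vertex. They are given by a GH cut tree $T'$ of this contracted graph.

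**Lemma 3** *Let $\sigma=(p_0,\dots,p_\ell)$ be a segment and $Z$ an $(s,t)$-cut. Then $d(Z)\ge g_{s,t}$ in each of the following cases:*

*(a) $s\in W_\sigma$ and $p_0,p_\ell\notin Z$;*

*(b) $\pi(s)=p_x$ and $p_y,p_z\notin Z$ for some $y<x<z$.*

**Proof:** In case (b), apply Lemma 1 to the edges $p_{y+1}p_y$ and $p_{z-1}p_z$. What remains of $Z$ is

$$R=Z\cap\pi^{-1}(\{p_{y+1},\dots,p_{z-1}\}).$$

This set is free, contains $s$ and not $t$, and has $d(R)\le d(Z)$.

Case (a) follows from (b) unless $\pi(s)$ is an end $p$ of $\sigma$. In that case $s\ne p$, since $p\notin Z$. Apply Lemma 1 to the first edge of the path from $p$ to $s$, removing the side containing $p$. What remains of $Z$ contains $s$ and is disjoint from $T_K$, so it is free. □

### 4.2 The cuts between two segments

A *frame* consists of an unordered pair of segments $\sigma,\rho$, possibly equal, and a partition of the set of their ends into two nonempty sets $U$ and $U'$. Each pair of segments has at most 14 frames.

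Fix a frame, and put $\mathcal L=[U,V\setminus U']$ and $W=W_\sigma\cup W_\rho$. An ordered pair $(s,t)$ of distinct vertices of $W$ is *active* if some $(s,t)$-cut in $\mathcal L$ has capacity less than $g_{s,t}$. In that case, let $X(s,t)$ be the smallest minimizer of $\varphi$ among the $(s,t)$-cuts in $\mathcal L$. Let $\mathcal A$ be the set of all these cuts.

**Lemma 4** *If $f_{s,t}<g_{s,t}$, $s\in W_\sigma$ and $t\in W_\rho$, then in some frame of $\sigma,\rho$ the pair $(s,t)$ is active and $X(s,t)$ is a minimum $(s,t)$-cut.*

**Proof:** Let $X$ be a minimum $(s,t)$-cut, so that $d(X)<g_{s,t}$. By Lemma 3(a), $X$ contains an end of $\sigma$ and $V\setminus X$ contains an end of $\rho$. Take for $U$ the ends that lie in $X$. □

The next lemma is the central step.

**Lemma 5** *In every frame, $\mathcal A$ is a chain under inclusion.*

**Proof:** Let $X=X(s,t)$ and $X'=X(s',t')$, with $\varphi(X)\le\varphi(X')$. Suppose that $A=X\setminus X'$ and $A'=X'\setminus X$ are both nonempty.

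If $A$ contained neither $s$ nor $t'$, then $X\cap X'$ would be an $(s,t)$-cut and $X\cup X'$ an $(s',t')$-cut, both in $\mathcal L$. By (1), $X\cap X'$ would be a minimizer for $(s,t)$ strictly smaller than $X$. Hence $A$ contains $s$ or $t'$. In the same way, $A'$ contains $s'$ or $t$.

Neither $A$ nor $A'$ contains an end of $\sigma$ or $\rho$. Moreover, $t,s'\notin A$ and $t',s\notin A'$. Lemma 3(a) therefore gives

$$\begin{aligned}s\in A&\Rightarrow d(A)\ge g_{s,t}>\varphi(X),& t'\in A&\Rightarrow d(A)\ge g_{s',t'}>\varphi(X'),\\ t\in A'&\Rightarrow d(A')\ge g_{s,t}>\varphi(X),& s'\in A'&\Rightarrow d(A')\ge g_{s',t'}>\varphi(X').\end{aligned}$$

In particular, both $d(A)$ and $d(A')$ exceed $\varphi(X)$. If $t'\in A$ or $s'\in A'$, one of them also exceeds $\varphi(X')$. Otherwise $X$ is an $(s',t')$-cut, so $\varphi(X')=\varphi(X)$. In every case

$$d(A)+d(A')>\varphi(X)+\varphi(X')\ge d(X)+d(X'),$$

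contrary to (2). □

### 4.3 Discarding vertices

For distinct $u,v\in W$, we say that $u$ *covers* $v$ if:

- neither $(u,v)$ nor $(v,u)$ is active, and
- some free set $R$ satisfies $v\in R$, $u\notin R$ and $d(R)=g_{u,v}$.

A set $Q\subseteq W$ is *sufficient* if every member of $\mathcal A$ is $X(s,t)$ for an active pair with $s,t\in Q$.

**Lemma 6** *If $Q$ is sufficient, $u,v\in Q$ and $u$ covers $v$, then $Q\setminus\{v\}$ is sufficient.*

**Proof:** Let $X$ be the cut of an active pair $(v,z)$ or $(z,v)$. Then $z\ne u$ and $\varphi(X)<g_{v,z}$. Let $R$ be as in the definition. Every member of $\mathcal L$ that separates $u$ and $v$ has capacity at least $d(R)$.

We claim that $z\notin R$. Suppose that $z\in R$.

- If $u\notin X$, then $X\cup R\in\mathcal L$ separates $u$ and $v$. Applying (1) to $X$ and $R$ gives $d(X\cap R)\le\varphi(X)$.
- If $u\in X$, then $X\setminus R\in\mathcal L$ separates $u$ and $v$. Applying (1) to $X$ and $V\setminus R$ gives $d(R\setminus X)\le\varphi(X)$.

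Both $X\cap R$ and $R\setminus X$ are free and separate $v$ and $z$. Either case thus contradicts $\varphi(X)<g_{v,z}$.

So $R$ separates $v$ and $z$, and $g_{u,v}=d(R)\ge g_{v,z}>\varphi(X)$. Hence no member of $\mathcal L$ of capacity at most $\varphi(X)$ separates $u$ and $v$. Replacing $v$ by $u$ in the pair therefore leaves the set of minimizers unchanged. The new pair is active, because $g_{u,z}\ge\min(g_{u,v},g_{v,z})>\varphi(X)$. □

**Corollary 1** *The vertices of $\sigma$ and $\rho$ form a sufficient set. Moreover, $|\mathcal A|\le\ell_\sigma+\ell_\rho-1$ if $\sigma\ne\rho$, and $|\mathcal A|\le\ell_\sigma$ if $\sigma=\rho$.*

**Proof:** Let $v\in W$ lie outside $\sigma$ and $\rho$, and put $u=\pi(v)$. Take a lightest edge of the path from $v$ to $u$ in $T$, and let $R$ be its side containing $v$. This set is free, and it minimizes $d$ among all sets separating $u$ and $v$. Since $\varphi\ge d$, the vertex $u$ covers $v$. Lemma 6 gives the first assertion.

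Suppose that two members of $\mathcal A$ agree on a sufficient set. Each is then a cut for the pair that defines the other, so they have the same capacity. Both being smallest minimizers, they are equal. Consecutive members of the chain $\mathcal A$ thus differ on an inner vertex of $\sigma$ or $\rho$, which gives the bounds. □

**Proof of Theorem 3:** The pairs with $f_{s,t}=g_{s,t}$ are served by the two sides of the edges of $T'$, that is, by at most $2(n-1)$ sets. By Lemma 4, all other pairs are served by the chains $\mathcal A$. By Corollary 1, their total size is at most

$$14\Big(\sum_{\{\sigma,\rho\},\,\sigma\ne\rho}(\ell_\sigma+\ell_\rho)+\sum_\sigma\ell_\sigma\Big)=14q\sum_\sigma\ell_\sigma\le14q(n-1).$$

Finally, $(14q+2)(n-1)<28\kappa n$. □

## 5 Computing all the flows with two GH cut trees

We now compute the chains without examining the pairs one by one. A word is assumed to hold a vertex name or the capacity of a cut.

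**Theorem 4** *For a given assignment, one can deterministically build a table of $O(\kappa n)$ words that returns any $f_{s,t}$ in constant time. The construction uses:*

- *two GH cut tree computations;*
- *$O(\kappa^2\log^2n)$ maximum flows, on networks with $O(n)$ vertices and $O(m)$ arcs;*
- *$O(\kappa^2m\log^2n)$ other operations.*

*For polynomially bounded integer capacities, it takes time $\kappa^2m^{1+o(1)}$. If only the flows from one given source are wanted, $\kappa^2$ can be replaced by $\kappa$ throughout.*

The two trees are $T$ and $T'$. Recursing around a pivot vertex is familiar from cut tree algorithms [1]. Here the order along a segment and the tree $T'$ provide a good pivot deterministically.

### 5.1 Two subroutines

**Lemma 7** *There is a linear order $\prec$ on $V\setminus B$, computable from $T'$ in time $O(n\log n)$, with the following property. Whenever $u\prec v$, some free set $R$ satisfies $v\in R$, $u\notin R$ and $d(R)=g_{u,v}$.*

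**Proof:** Root $T'$ at the contracted vertex and delete a lightest edge. List recursively the upper component, and then the lower one, rooted at its top vertex. If $u\prec v$, the deleted edge that first separates them is a lightest edge of their path, and $v$ is below it. Take for $R$ the set of all vertices below that edge in $T'$.

The order is computed by concatenating lists while the edges are inserted by decreasing weight. □

A *layer* of a chain is the difference $C'\setminus C$ of two consecutive members $C\subsetneq C'$. The next lemma is the usual divide-and-conquer method for nested minimum cuts; see [21, 13].

**Lemma 8** *Let a chain be given with the capacities of its members. For some of its layers $C'\setminus C$, let a sequence of nonempty intervals $[I_j,J_j]\subseteq[C,C']$ be given, with $I_j$ and $J_j$ nondecreasing in $j$. Suppose there are at most $n$ intervals in all. Their smallest minimizers $X_j$ and the values $\varphi(X_j)$ can be computed with $O(\log n)$ maximum flows and $O(m\log n)$ other operations.*

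Here a nested sequence of sets is represented by the first index at which each vertex enters it.

**Proof:** For $i<j$ in one sequence, $X_i\cap X_j\in[I_i,J_i]$ and $X_i\cup X_j\in[I_j,J_j]$. By (1), $X_i\subseteq X_j$. So we compute $X_j$ for the middle index, and then seek the earlier sets in $[C,X_j]$ and the later sets in $[X_j,C']$. The recursion has depth $O(\log n)$.

At each depth, the subproblems belong to distinct layers of a refined chain. Each is an ordinary minimum cut problem once the vertices forced inside are merged into a source and those forced outside into a sink. Edges and links with no end in the layer contribute a constant and are omitted, so each occurs in at most two subproblems. By identifying all the sources and all the sinks, we solve these subproblems with one maximum flow on a network of size $O(m)$.

Reachability from the source in the residual network gives the smallest minimizers. The capacity of each is obtained from that of the lower boundary of its layer, by scanning the edges and links incident to the layer. □

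### 5.2 Computing the cuts of one frame

Number each of the two segments starting from an end in $U$, if it has one.

**Lemma 9** *Let $(s,t)$ be an active pair of inner vertices of $\sigma=(p_0,\dots,p_\ell)$. Then $s=p_x$ and $t=p_y$ with $x<y$. Moreover, $X(s,t)$ contains $p_0,\dots,p_x$ and none of $p_y,\dots,p_\ell$.*

**Proof:** Put $X=X(s,t)$, so that $d(X)<g_{s,t}$. By Lemma 3(b), $X$ contains the whole subpath from $s$ to one end of $\sigma$, and this end is in $U$. For the same reason, $V\setminus X$ contains the whole subpath from $t$ to an end, and that end is in $U'$. These ends are thus $p_0$ and $p_\ell$ respectively, and the two subpaths are disjoint. □

**Lemma 10** *For any frame, one can compute four chains of $O(\ell_\sigma+\ell_\rho)$ sets each, with their capacities, whose union contains $\mathcal A$. This takes $O(\log^2n)$ maximum flows and $O(m\log^2n)$ other operations.*

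**Proof:** If $U=V\setminus U'$, then $\mathcal L$ has a single member and there is nothing to do. Otherwise we maintain a sufficient set $Q$ and a chain $\mathcal C\subseteq\mathcal A\cup\{U,V\setminus U'\}$. Initially $Q$ is the vertex set of $\sigma\cup\rho$, and $\mathcal C=\{U,V\setminus U'\}$. By Lemma 5, every member of $\mathcal A$ always lies between two consecutive members of $\mathcal C$.

*One phase for $\sigma$.* We treat simultaneously all layers $C'\setminus C$ that contain at least two inner vertices of $\sigma$ belonging to $Q$. In such a layer, list these vertices as $w_1,\dots,w_r$, in their order along $\sigma$. Put $h=\lfloor r/4\rfloor$ and $M=\{w_{h+1},\dots,w_{r-h}\}$. Let $w_c$ be the $\prec$-first vertex of $M$.

For each $w_j\in M\setminus\{w_c\}$, put $\alpha=\min(j,c)$ and $\beta=\max(j,c)$, and define

$$I_j=C\cup\{w_1,\dots,w_\alpha\},\qquad J_j=C'\setminus\{w_\beta,\dots,w_r\}.$$

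Both sets are nondecreasing in $j$. Compute the smallest minimizers $X_j$ by Lemma 8.

By Lemma 9, the pair $(w_\beta,w_\alpha)$ is not active. If $(w_\alpha,w_\beta)$ is active, its cut lies in $[C,C']$ by Lemma 5, and hence in $[I_j,J_j]$ by Lemma 9. Conversely, every set in $[I_j,J_j]$ is a $(w_\alpha,w_\beta)$-cut in $\mathcal L$. So this pair is active exactly when $\varphi(X_j)<g_{w_\alpha,w_\beta}$, and in that case $X_j=X(w_\alpha,w_\beta)$. There are two cases.

- *Some such pair is active.* Add its cut to $\mathcal C$. Each of the two new layers contains at least $h+1$ of the vertices $w_i$, and therefore fewer than $3r/4$ of them.
- *No such pair is active.* By Lemma 7, $w_c$ covers every other vertex of $M$. Delete these vertices from $Q$, which remains sufficient by Lemma 6. The number of vertices $w_i$ left is $2h+1\le 3r/4$.

After $O(\log n)$ phases, every layer contains at most one inner vertex of $\sigma$ belonging to $Q$. We then run the phases for $\rho$, which preserve this property.

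*Last step.* The ends of the segments lie in no layer, so each layer now contains at most two vertices of $Q$. There are at most four ways of placing them inside or outside a cut. For each layer $C'\setminus C$ and each placement, compute the smallest minimizer in $[C,C']$ with that placement. Number these sets from 1 to 4 in each layer, with repetitions if needed. The sets with the same number form a chain, and are computed together by Lemma 8. By Corollary 1, there are $O(\ell_\sigma+\ell_\rho)$ layers.

Let $X\in\mathcal A$. Write $X=X(s,t)$ with $s,t\in Q$, and choose consecutive $C,C'\in\mathcal C$ with $C\subseteq X\subseteq C'$. Any set in $[C,C']$ with the same placement as $X$ agrees with $X$ on $Q$, so it is an $(s,t)$-cut in $\mathcal L$. Hence $X$ is the smallest minimizer for its placement, and it has been computed. □

### 5.3 The table of all pairs maximum flows

**Proof of Theorem 4:** Partition $V$ into sets $V_\sigma\subseteq W_\sigma$, one for each segment. Apply Lemma 10 to the $O(\kappa^2)$ frames. For each resulting chain of a frame of $\sigma,\rho$, store:

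- the sequence of capacities, prepared for range minimum queries;
- for each vertex of $V_\sigma\cup V_\rho$, the index of the first set containing it, or $\infty$ if there is none.

Range minima take linear space and constant time [6]. So does the evaluation of $g$, which is a least common ancestor query in the recursion tree of Lemma 7. The total space is of order

$$\sum_{\sigma,\rho}\big(\ell_\sigma+\ell_\rho+|V_\sigma|+|V_\rho|\big)=O(qn)=O(\kappa n).$$

Let $s\in V_\sigma$ and $t\in V_\rho$. In each of the at most 56 chains stored for $\sigma,\rho$, the $(s,t)$-cuts occupy a range of indices, which is read from the indices of $s$ and $t$. Return the least of $g_{s,t}$ and the minima over these ranges. Every finite candidate is the capacity of an $(s,t)$-cut. By Lemmas 4 and 10, one of them equals $f_{s,t}$.

For a given source $s\in V_\sigma$, only the $O(\kappa)$ frames involving $\sigma$ are needed. Finally, for polynomially bounded integer capacities, a maximum flow [10] and a GH cut tree [2] can each be computed in deterministic time $m^{1+o(1)}$. □

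## 6 On the optimality of the bounds

### 6.1 Number of values and size of the table

**Theorem 5** *For all $k\ge1$ and $n\ge k+2$, there are networks with $k$ one-way links, $\kappa=k+1$ and polynomially bounded integer capacities, whose flows take at least $k(n-k-1)$ distinct values. Any encoding of the flows of these networks requires $k(n-k-2)\log_2n$ bits in the worst case.*

**Proof:** Put $N=n-k-1$, and take vertices $p_0,\dots,p_N$ and $z_1,\dots,z_k$. Choose arbitrary numbers $w_{ij}\in\{1,\dots,n\}$ for $1\le i<N$ and $1\le j\le k$. Put

$$\Sigma_j=\sum_iw_{ij},\qquad \Sigma=\sum_j\Sigma_j,\qquad H=kn^2>\Sigma,\qquad L=(3k+3)H.$$

The network consists of:

- edges $p_iz_j$ of capacity $w_{ij}$, for $1\le i<N$;
- edges $p_0z_j$ of capacity $3jH+\Sigma_j$;
- edges $p_yp_{y+1}$ of capacity $L+\sum_l\sum_{i\le y}w_{il}$, for $0\le y<N$;
- one-way links from $p_N$ to each $z_j$, of capacity $2L$.

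Let $0\le x<N$, and consider a $(p_x,z_j)$-cut of capacity less than $2L$. It does not contain $p_N$, and it cuts only one edge of the path. It therefore meets the path in $\{p_0,\dots,p_y\}$ for some $y$ with $x\le y<N$. For $l\ne j$, it is cheaper to put $z_l$ inside, because of the edge $p_0z_l$. The resulting capacity is

$$L+\sum_l\sum_{i\le y}w_{il}+\sum_{l\ne j}\sum_{i>y}w_{il}+3jH+\Sigma_j+\sum_{i\le y}w_{ij}=L+\Sigma+3jH+2\sum_{i\le y}w_{ij}.$$

This is less than $2L$ and increases with $y$. Hence

$$f_{p_x,z_j}=L+\Sigma+3jH+2\sum_{i\le x}w_{ij}.$$

These $kN$ values are distinct, and their consecutive differences determine all the $w_{ij}$. □

For $\kappa\le n/2$, the bound of Theorem 3 is thus optimal up to a constant factor. So is the space in Theorem 4, with words of $O(\log n)$ bits.

### 6.2 Running time

We use the following case of a theorem of Krauthgamer and Trabelsi [18, Theorem 1.6]. Fix $\varepsilon>0$ and $\gamma\in(0,1]$. Consider directed networks with $n$ vertices, $m=O(n)$ arcs and capacities in $\{1,\dots,n\}$, with given vertex sets $S_1,S_2$ of size $\tilde\Theta(n^\gamma)$. Unless SETH fails, the maximum flows from every $s\in S_1$ to every $t\in S_2$ cannot be computed in time $O((|S_1||S_2|m)^{1-\varepsilon})$.

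**Theorem 6** *Fix $\varepsilon>0$ and $\gamma\in(0,1]$. Consider networks with $m=O(n)$, polynomially bounded integer capacities, and $k=\tilde\Theta(n^\gamma)$ one-way links, with $\kappa=\Theta(k)$. Unless SETH fails, the flows between all ordered pairs of $K$ cannot be computed in time $O((\kappa^2m)^{1-\varepsilon})$. The same holds for building a table with constant query time.*

**Proof:** Let $D$ be a directed network as above, of total capacity $\Lambda$. We use the classical conversion of directed cuts into undirected cuts (see [19]). Add two vertices $a$ and $b$, and replace each arc $(u,v)$ of capacity $w$ by three undirected edges $uv$, $av$ and $ub$, each of capacity $w$. For a set $X$ with $a\in X$ and $b\notin X$, these three edges contribute $3w$ if $u\in X$ and $v\notin X$, and $w$ otherwise.

For each $s\in S_1$, add a vertex $s^+$ with one-way links to $s$ and to $a$. For each $t\in S_2$, add a vertex $t^-$ with one-way links from $t$ and from $b$. Give every link capacity $3\Lambda+1$.

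Let $s\ne t$. An $(s^+,t^-)$-cut of capacity at most $3\Lambda$ contains $s$ and $a$, and contains neither $t$ nor $b$. Conversely, take an $(s,t)$-cut of $D$, and add to it $a$, $s^+$ and all vertices $y^-$ with $y\in S_2\setminus\{t\}$. No link leaves the resulting set. Hence

$$f_{s^+,t^-}=\Lambda+2f^D_{s,t},$$

where $f^D$ denotes the maximum flow in $D$.

The new network has size $O(n)$, and $k$ and $\kappa$ are both $\Theta(|S_1|+|S_2|)$. The first assertion follows, after decreasing $\varepsilon$ to absorb logarithmic factors. The second follows because $\kappa^2$ queries take time $O((\kappa^2m)^{2/3})$. □

## 7 Conclusion

Asymmetric links degrade the Gomory–Hu theory gradually. When their capacities vary, the $2^k$ undirected trees of [7] still contain all the minimum cuts needed. When their capacities are fixed, $O(\kappa n)$ cuts suffice, and for polynomially bounded integer capacities the flows are found in time $\kappa^2m^{1+o(1)}$. For such capacities, a network with $m^{o(1)}$ one-way links is therefore solved in almost-linear time, like an undirected one.

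Two questions remain open. The first is the exact maximum number of flow values: Theorem 5 and Theorem 3 differ by a constant factor for $\kappa\le n/2$, and we made no attempt to optimize the constant 28. The second is whether similar bounds hold for an undirected network in which only $k$ vertices have a capacity. Splitting such a vertex makes all its incident edges one-way, so our results give bounds only in terms of the total degree of these vertices.
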